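# HAMILTONIANS REALIZABLE IN EXTENDED LINEAR-QUADRATIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite Hamiltonians that arise from extended linear-quadratic control problems, with any number of controls and constraints, are characterized. A Hamiltonian arises from a problem with positive definite weights if and only if, up to a bilinear term, it is a Moreau–Yosida regularization of the Hamiltonian of a convex piecewise linear-quadratic Lagrangian. This reduces to linear equations involving the Hessians of its pieces, and the weights can then be taken to be identity matrices. Semidefinite weights are treated by characterizing the value functions of convex quadratic programs with right-hand side parameters, on arbitrary, possibly unbounded, domains. The criterion concerns chains of segments on which the function is affine, including chains at infinity. A piecewise linear-quadratic Hamiltonian with one state variable and a Lipschitz gradient is shown to fail the criterion only at infinity. The main tool is a folding lemma for piecewise linear isometries.

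**Key words.** optimal control, piecewise linear-quadratic function, saddle function, Moreau–Yosida regularization, parametric quadratic programming, piecewise linear isometry

**AMS subject classifications.** 49N10, 49N45, 90C20, 90C31, 90C47

## 1. Introduction.

Given symmetric positive semidefinite matrices $P,Q$, nonempty polyhedral sets $U,V$, and matrices $A,B,C,D$ and vectors $p,q$ of matching dimensions, consider the control problem introduced by Rockafellar [10]:

$$
\begin{aligned}
&\text{minimize } \int_0^T\Big[p\cdot u+\tfrac12u\cdot Pu+\rho_{V,Q}(q-Cx-Du)\Big]dt+g(x(T))\\
&\text{subject to } \dot x=Ax+Bu,\quad u\in U,\quad x(0)=x_0,
\end{aligned}\tag{1}
$$

where $\rho_{V,Q}(s)=\sup_{v\in V}\{s\cdot v-\frac12v\cdot Qv\}$. Its Hamiltonian is

$$
H(x,y)=y\cdot Ax+\sup_{u\in U}\inf_{v\in V}\Big\{y\cdot Bu+v\cdot(Cx+Du-q)-p\cdot u-\tfrac12u\cdot Pu+\tfrac12v\cdot Qv\Big\}.\tag{2}
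$$

We call the data a *model* of $H$. Goebel [5] notes that such Hamiltonians are piecewise linear-quadratic. He gives conditions on a model that make $H$ finite or differentiable, and approximates general Hamiltonians by their Moreau–Yosida regularizations. We ask the converse question: which finite concave-convex functions have a model, and which have one with $P$ and $Q$ positive definite? The state dimension is fixed by $H$, while the dimensions of $u$ and $v$ are free.

Section 2 states the answers. Positive definite models describe exactly the regularized piecewise linear-quadratic Hamiltonians, plus bilinear terms. The existence of a general model depends on global properties of the Lagrangian, and differentiability of $H$ does not guarantee it. We are not aware of earlier answers to either question. Aravkin, Burke, and Pillonetto [1] develop a calculus for the penalties $\rho_{V,Q}$. Cui et al. [4] represent piecewise linear-quadratic functions through elementary functions, by formulas that are not convex programs. Hempel, Goulart, and Lygeros [6] and Nguyen et al. [8] realize continuous piecewise affine mappings as *solutions* of parametric programs, without prescribing the optimal value.

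Section 3 characterizes the optimal values of convex quadratic programs. Lagrangians of finite Hamiltonians never have bounded domains, and much of the work concerns their behavior at infinity. Section 4 uses the result to build positive definite models. There the information carried by the Lagrangian has to be divided between two players with independent constraint sets.

The geometric tools are proved in section 5. They are related to Brehm's extension theorem [3] and to the theorems of Zalgaller, Krat, and Akopyan on piecewise linear isometries of polyhedra; see Minemyer [7] for an account of the latter. What we need in addition is an isometry that shortens distances by prescribed bilinear amounts. We give no bounds on the size of the resulting models.

## 2. Models of Hamiltonians.

Polyhedral sets are convex, and a finite union of them is called *piecewise polyhedral*. A mapping is *piecewise affine* if its graph is piecewise polyhedral. We abbreviate piecewise linear-quadratic to PLQ. A proper lsc convex function is PLQ if and only if its conjugate is, and if and only if the graph of its subdifferential is piecewise polyhedral. It then has subgradients throughout its domain; see [11, 10.21, 11.14, 12.30].

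A finite concave-convex $H$ on $\mathbb R^n\times\mathbb R^n$ has the proper lsc convex Lagrangian $L(x,w)=\sup_y\{y\cdot w-H(x,y)\}$. It is recovered from $L$ by partial conjugacy, and

$$
(\eta,y)\in\partial L(x,w)\iff \eta\in\partial_x(-H)(x,y),\quad w\in\partial_yH(x,y);\tag{3}
$$

see [9, sections 33 and 37]. Call a proper function $f$ on $\mathbb R^d$ *representable* if

$$
f(x)=\min\{p\cdot u+\tfrac12u\cdot Pu\mid u\in U,\ Mu=x\}\tag{4}
$$

for some $p$, $M$, positive semidefinite $P$, and polyhedral $U$.

Let $f$ be proper, convex, and PLQ. Write $\Omega=\operatorname{dom}f=\Omega_1\cup\dots\cup\Omega_m$, with $\Omega_i$ nonempty and polyhedral and

$$
f(x)=\tfrac12|R_ix|^2+a_i\cdot x+c_i\quad\text{on }\Omega_i.\tag{5}
$$

For a polyhedral set $S$, let $\hat S$ be the closed cone generated by $\{1\}\times S$. Its points $(0,r)$ correspond to the vectors $r$ of the recession cone $S^\infty$.

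A *link* in $\hat\Omega_i$ is a pair of points $(t,x),(t,x')\in\hat\Omega_i$ with $R_ix=R_ix'$. Its *gain* is $a_i\cdot(x'-x)$. A *chain* is a finite sequence of links, each starting where the previous one ends, and its gain is the sum of their gains. At level $t=1$, a link is a segment on which $f$ is affine, and its gain is the increment of $f$. At level $t=0$, links join recession directions, and a closed chain may have nonzero gain.

THEOREM 2.1 (representable functions). *For a proper convex PLQ function $f$, the following are equivalent:*

(a) *$f$ is representable.*

(b) *$f=\ell+\frac12|\phi|^2$ on $\Omega$, for some piecewise affine $\ell:\Omega\to\mathbb R$ and $\phi:\Omega\to\mathbb R^N$.*

(c) *For some $k$, any two points joined by a chain are joined by one with at most $k$ links, and every closed chain has gain zero.*

In particular, (c) does not depend on the choice of the pieces.

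COROLLARY 2.2 (general models). *A finite concave-convex $H$ has a model if and only if its Lagrangian is PLQ and satisfies* (c).

*Proof.* The Lagrangian of a model is

$$
\inf_u\{p\cdot u+\tfrac12u\cdot Pu+\rho_{V,Q}(q-Cx-Du)\mid u\in U,\ Ax+Bu=w\}.
$$

If $V=\{v\mid Gv\le b\}$, quadratic programming duality gives
$$\rho_{V,Q}(s)=\min\{b\cdot\nu+\tfrac12v\cdot Qv\mid\nu\ge0,\ G^*\nu+Qv=s\}.$$
So this Lagrangian, being proper, is representable and PLQ. Conversely, if $L$ is given by (4) with $Mu=(M_1u,M_2u)$, take $A=0$, $B=M_2$, $C=I$, $D=-M_1$, $V=\mathbb R^n$, $Q=0$, $q=0$. ∎

For a proper convex PLQ function $L_0$ and $\lambda>0$, put

$$
\mathcal M_\lambda L_0(x,w)=\min_{x'}\Big\{L_0(x',w)+\frac1{2\lambda}|x-x'|^2\Big\}+\frac\lambda2|w|^2.\tag{6}
$$

If $H_0$ is the (possibly infinite-valued) Hamiltonian of $L_0$, then the Hamiltonian of (6) is the Moreau–Yosida regularization used in [5, (30)]:

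$$
e_\lambda H_0(x,y)=\sup_{x'}\inf_{y'}\Big\{H_0(x',y')-\frac1{2\lambda}|x-x'|^2+\frac1{2\lambda}|y-y'|^2\Big\}.
$$

THEOREM 2.3 (positive definite models). *For a finite concave-convex $H$, the following are equivalent:*

(i) *$H$ has a model with $P$ and $Q$ positive definite.*

(ii) *$H$ has a model with $P=I$, $Q=I$, $p=0$, $q=0$.*

(iii) *$H$ is differentiable and PLQ, and there is one matrix $A$ such that, on every full-dimensional piece and for every $d\in\mathbb R^n$,*
$$H_{xx}d=0\ \Rightarrow\ H_{yx}d=Ad,\qquad H_{yy}d=0\ \Rightarrow\ H_{xy}d=A^*d.$$

(iv) *$H(x,y)=y\cdot Ax+e_\lambda H_0(x,y)$ for some $A$, some $\lambda>0$, and the Hamiltonian $H_0$ of some proper convex PLQ function.*

Here $H_{yx}=H_{xy}^*$ is the Jacobian of $\nabla_yH$ in $x$. Condition (iii) is a finite system of linear equations for $A$. It holds for every differentiable PLQ Hamiltonian that is strictly concave in $x$ and strictly convex in $y$, or that is separable apart from a bilinear term.

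It is observed in [5, Example 4.9] that a given model can be smoothed by making its weights positive definite. Theorem 2.3 shows that the regularization of a PLQ Hamiltonian has such a model even when the Hamiltonian itself has no model at all. The next two examples separate the classes involved.

*Example* 2.4 (no positive definite model). The Lagrangian equal to $\frac12(x+w)^2$ for $w\ge0$, and to $+\infty$ otherwise, is representable. Its Hamiltonian $H(x,y)=\frac12(y-x)_+^2-\frac12x^2$ is differentiable. Condition (iii) requires $A=-1$ on $\{y>x\}$ and $A=0$ on $\{y<x\}$, so it fails.

*Example* 2.5 (a smooth Hamiltonian with no model). Let $h(a)=\frac12a^2$ for $|a|\le2$ and $h(a)=2|a|-2$ otherwise. Let $\omega(a,b)=(a-1)_+(b+1)_+$, and set

$$
f(a,b)=\tfrac12(a^2+b^2)+h(a)+h(b)+\omega(a,b)+\omega(b,-a)+\omega(-a,-b)+\omega(-b,a).
$$

The supports of the last four terms form a pinwheel around $[-1,1]^2$ and have disjoint interiors. The Hessian of $f$ is positive semidefinite on every piece. Each of the four terms is nonnegative and vanishes on the boundary of its support, so slopes can only jump upward. Thus $f$ is convex. It is also invariant under quarter turns.

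The Hessian is singular only on the four disjoint quadrants that make up $\{|a|\ge2,\ |b|\ge2\}$. Hence every chain at level $1$ reduces to one link, and the restriction of $f$ to any polytope is representable. Chains at level $0$ run along the squares $|a|+|b|=\text{const}$, so they too can be shortened to bounded length. However,

$$f(a,b)=\tfrac12(a+b)^2+3a+b-5\quad\text{for }a,b\ge2.$$

The link from the direction $(1,0)$ to the direction $(0,1)$ has gain $-2$. Its four rotations form a closed chain of gain $-8$, so $f$ is not representable.

Now let $L(x,w)=f(x+w,2w)$. This function is strictly convex and coercive in $w$. Every subdifferential of $f$ is a point or a segment parallel to an axis, so distinct subgradients $(\eta,y)$ of $L$ at one point have distinct $y$. By (3), the Hamiltonian is finite and differentiable, and its gradient is piecewise affine and Lipschitz. By Corollary 2.2, it has no model.

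## 3. Quadratic programming representations.

A mapping is *conewise linear* if its graph is a finite union of polyhedral cones. By passing to a simplicial fan compatible with its pieces, one can extend it to a conewise linear mapping on the whole space. In particular, it is Lipschitz. A piecewise affine $\phi$ on a polyhedral set $S$ is also Lipschitz, so $(t,x)\mapsto t\phi(x/t)$ extends to a conewise linear mapping on $\hat S$. We denote this extension by $\phi$ as well.

A *fold* is a conewise linear mapping $\Pi$ between Euclidean spaces with $|\Pi(x)|=|x|$. It preserves inner products on each piece. If it is defined on the whole space, it is therefore nonexpansive. The next three lemmas are proved in section 5.

LEMMA 3.1 (folding). *Let $0\le\theta<1$. Consider finitely many systems $(K,K',\pi,\pi',\beta)$, where $K,K'$ are polyhedral cones, $\pi,\pi'$ are linear mappings into the same $\mathbb R^N$, $\beta$ is bilinear, and*
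$$\beta(z,z')\le\theta|\pi z-\pi'z'|^2\quad\text{on }K\times K'.$$
*Then there is one fold $\Pi$ on $\mathbb R^N$ such that, for every system,*
$$|\Pi(\pi z)-\Pi(\pi'z')|^2\le|\pi z-\pi'z'|^2-\beta(z,z')\quad\text{on }K\times K'.$$

LEMMA 3.2 (extension after folding). *If $\psi$ is a fold from a piecewise polyhedral cone in $\mathbb R^N$ into $\mathbb R^M$, then there is a fold $\Pi$ on $\mathbb R^M$ such that $\Pi\circ\psi$ extends to a fold on $\mathbb R^N$.*

LEMMA 3.3 (penalization). *Let $K$ be a polyhedral cone, $h$ a quadratic form, and $\kappa$ a linear function. Suppose that $h\ge0$ on $K\cap\ker\kappa$, and that at every zero $z$ of $h$ in this set, $\nabla h(z)\cdot z'\ge0$ for all $z'\in K$. Then $h+c\kappa^2\ge0$ on $K$ for all large $c$.*

The following criterion is in the spirit of Yannakakis's factorization theorem for lifts of polytopes [12].

LEMMA 3.4 (strengthened subgradient inequality). *If $f$ is representable, it has a decomposition* (b) *such that*

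$$
f(x)\ge f(x')+y'\cdot(x-x')+\tfrac12|\phi(x)-\phi(x')|^2\tag{7}
$$

*for all $x,x'\in\Omega$ and $y'\in\partial f(x')$. Conversely, a convex PLQ function $f$ is representable if it has a decomposition* (b) *such that each $x'\in\Omega$ admits some $y'$ satisfying* (7) *for all $x\in\Omega$.*

*Proof.* In (4), the quantities $\phi(x)=P^{1/2}u$ and $\ell(x)=p\cdot u$ do not depend on the minimizer $u$. The optimality conditions show that their graphs are piecewise polyhedral. A minimizer for $x'$ also minimizes $p\cdot u+\frac12u\cdot Pu-y'\cdot Mu$ over $U$. Expanding this quadratic at that minimizer gives (7).

For the converse, let $G$ be the closed convex hull of the graph of $(\phi,\ell)$. It is polyhedral. For fixed $x'$, inequality (7) is affine in $(x,\phi(x),\ell(x))$, so it extends to $G$. For $(x',\zeta,\alpha)\in G$ it gives
$$f(x')\le\alpha+\zeta\cdot\phi(x')-\tfrac12|\phi(x')|^2\le\alpha+\tfrac12|\zeta|^2.$$
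Hence $f(x)=\min\{\alpha+\frac12|\zeta|^2\mid(x,\zeta,\alpha)\in G\}$. ∎

*Proof* (Theorem 2.1). Lemma 3.4 gives (a)⇒(b).

**(b)⇒(a).** We fold $\phi$ until (7) holds. We may assume that $\Omega$ has interior, and choose full-dimensional pieces $\Omega_1,\dots,\Omega_m$ on which $\ell,\phi$ agree with affine mappings $\ell_i,\phi_i$. For $x'\in\Omega_j$, the gradient $y'$ of $\ell_j+\frac12|\phi_j|^2$ at $x'$ belongs to $\partial f(x')$. For $z\in\hat\Omega$ and $z'=(t',x')\in\hat\Omega_j$, define
$$b_j(z,z')=t'(\ell-\ell_j)(z)+\phi(z')\cdot(\phi-\phi_j)(z).$$
This is bilinear on each $\hat\Omega_i\times\hat\Omega_j$, and

$$
\mathcal D_j(x,x'):=f(x)-f(x')-y'\cdot(x-x')=\tfrac12|\phi(x)-\phi(x')|^2+b_j((1,x),(1,x')).\tag{8}
$$

*Step* 1. Split $[x',x]$ into at most $m$ segments, each lying in one piece. Let $l_1,l_2,\dots$ be the lengths of their images under $\phi$. Since the slope of $f$ along $[x',x]$ is nondecreasing,

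$$
2\mathcal D_j(x,x')\ge\sum l_k^2\ge\frac1m\Big(\sum l_k\Big)^2.\tag{9}
$$

By scaling and continuity, it follows that

$$
-2b_j(z,z')\le(1-1/m)|\phi(z)-\phi(z')|^2\quad\text{whenever }t=t'.\tag{10}
$$

*Step* 2. Suppose that $z\in\hat\Omega_i$ and $z'\in\hat\Omega_j$ satisfy $t=t'$, $\phi(z)=\phi(z')$, and $b_j(z,z')=0$. We claim that

$$
b_j(\cdot,z')\ge0\ \text{ on }\hat\Omega_i,\qquad b_j(z,\cdot)\ge0\ \text{ on }\hat\Omega_j.\tag{11}
$$

If $t>0$, then on the slices at level $t$ these functions are affine. They vanish at $z$ and $z'$, respectively, and by (10) are bounded below by second-order terms. This gives (11).

Now let $z=(0,r)$, $z'=(0,r')$, and $e=\phi(z)$. Put $r_\gamma=r'+\gamma(r-r')$ for $0\le\gamma\le1$. For $x'\in\Omega_j$ and $x\in\Omega$, let $I_\tau=[x'+\tau r',x+\tau r]$.

If $x\in\Omega_i$, then (8) gives $\mathcal D_j(x+\tau r,x'+\tau r')=O(\tau)$ as $\tau\to\infty$. By (9), $\phi(I_\tau)$ has length $O(\sqrt\tau)$. Therefore $\phi(0,r_\gamma)=e$ for all $\gamma$. Lipschitz continuity on $\hat\Omega$ now gives $\phi=\tau e+O(1)$ on $I_\tau$, for any fixed $x\in\Omega$.

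Suppose that $\Omega_k\cap\Omega_l$ contains points $x_\tau\in I_\tau$ for arbitrarily large $\tau$. The case $t>0$ gives $b_l(\cdot,(1,x_\tau))\ge0$ on $\hat\Omega_k$. Dividing by $\tau$, we obtain $e\cdot\phi\ge e\cdot\phi_l$ on $\Omega_k$. Thus, for large $\tau$, the function $e\cdot\phi$ is locally supported at each point of $I_\tau$ by $e\cdot\phi_l$, for every piece $\Omega_l$ containing that point. Consequently, $e\cdot(\phi-\phi_j)$ is convex and nonnegative on $I_\tau$, and it vanishes at $x'+\tau r'$.

For $x\in\Omega_i$, its value at the other endpoint is $b_j((1,x),z')$. This proves the first part of (11).

For the second part, take $x=x'$ and consider
$$\chi_\tau(\gamma)=e\cdot(\phi-\phi_j)(x'+\tau r_\gamma).$$
Since $b_j(z,z')=0$, we have $e\cdot\phi_j(0,r_\gamma)=|e|^2$, so $\chi_\tau$ is bounded independently of $\tau$. Its slopes are $\tau$ times numbers from a fixed finite set. Being convex, nonnegative, and zero at $0$, it must vanish at any fixed $\gamma<1$ once $\tau$ is large. Then
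$$0\le\mathcal D_j(x'+\tau r_\gamma,x'+\tau r')=b_j((1,x'+\tau r_\gamma),(1,x'))+O(1).$$
Divide by $\tau$, let $\tau\to\infty$, and then let $\gamma\to1$. We get $b_j(z,(1,x'))\ge0$, which completes (11).

*Step* 3. Put $\theta=1-1/(2m)$. On $\hat\Omega_i\times\hat\Omega_j$, apply Lemma 3.3 to $\theta|\phi(z)-\phi(z')|^2+2b_j(z,z')$ and $\kappa=t-t'$. Its hypotheses follow from (10) and (11). For large $c$, and with $\pi z=(ct,\phi(z))$, we obtain
$$-2b_j(z,z')\le\theta|\pi z-\pi z'|^2$$
on all these cones.

Let $\Pi$ be the fold given by Lemma 3.1, and put $\psi(x)=\Pi(c,\phi(x))$. Then $f=(\ell-c^2/2)+\frac12|\psi|^2$, and (8) gives $|\psi(x)-\psi(x')|^2\le2\mathcal D_j(x,x')$. Lemma 3.4 applies.

**(b)⇒(c).** Return to the pieces in (5), and intersect them with the pieces of $(\ell,\phi)$. Let $S\subset\Omega_i$ be a nonempty intersection, and let $z=(t,x)$ and $z'=(t,x')$ lie in $\hat S$. Then $x'-x$ is parallel to the affine hull of $S$. Comparing the two formulas for $f$ on $S$ gives
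$$|R_i(x'-x)|=|\phi(z')-\phi(z)|.$$
When this is zero, it also gives $a_i\cdot(x'-x)=\ell(z')-\ell(z)$.

Hence $\phi$ is constant along every chain, and the gain of a chain is the increment of $\ell$. Two points of a chain that lie in the same $\hat S$ form a link. So a chain can be shortened until each $\hat S$ contains at most two of its points.

**(c)⇒(b).** We use the following observation here and in section 4.

> (P) For $r\in\Omega^\infty$, the closed sets $\Omega\cap(\Omega_j+\mathbb Rr)$ with $r\in\Omega_j^\infty$ cover the connected set $\Omega$. A function that is constant on each of them is constant.

Applied to $x\mapsto\lim_{\tau\to\infty}\tau^{-2}f(x+\tau r)$, it shows that
$$F(t,x)=\tfrac12|R_ix|^2+t\,a_i\cdot x+c_it^2\quad\text{on }\hat\Omega_i$$
is well defined on $\hat\Omega$, including at $t=0$.

Write $z\approx z'$ when $z$ and $z'$ are joined by a chain. By (c), this equivalence relation has a piecewise polyhedral graph, on which $\operatorname{gain}(z,z')$ is well defined and conewise linear.

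*Step* 1. Let $\pi_i(t,x)=(t,R_ix)$. For $z,z'\in\hat\Omega_i\cap\hat\Omega_j$, the second derivative of $F$ along $[z,z']$ shows that $\pi_iz=\pi_iz'$ if and only if $\pi_jz=\pi_jz'$. Thus the starting point of a chain, together with its sequence of pieces, determines the $\pi_i$-image of an endpoint in $\hat\Omega_i$. By (c), the relation induced on $\pi_i(\hat\Omega_i)$ has classes of bounded finite size.

Rank each point of $\pi_i(\hat\Omega_i)$ by its lexicographic position in its class. By Fourier–Motzkin elimination, the level sets of the rank are finite unions of sets given by homogeneous linear equations and strict inequalities. So finitely many hyperplanes through the origin divide $\pi_i(\hat\Omega_i)$ into pointed cones with constant rank on their relative interiors.

List these cones and their faces, for all $i$, in order of nondecreasing dimension, as $T_1,T_2,\dots$. Let $Y_k\subset\hat\Omega$ consist of the points equivalent to a point lying over one of $T_1,\dots,T_k$, and let $Y_0=\emptyset$. For $T_k\subset\pi_i(\hat\Omega_i)$, put
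$$T_k'=T_k\cap\pi_i(Y_{k-1}\cap\hat\Omega_i).$$
Two distinct equivalent points of $T_k$ cannot both be relatively interior, so both belong to $T_k'$. This property persists if more hyperplanes are added.

*Step* 2. We construct a conewise linear $\ell$ on $\hat\Omega$ such that $\ell(z')-\ell(z)=\operatorname{gain}(z,z')$ whenever $z\approx z'$. Suppose it is defined on $Y_{k-1}$. Then $\ell(z)-a_i\cdot x$ descends through $\pi_i$ to a conewise linear function $\chi$ on $T_k'$. Extend $\chi$ to $T_k$, and set
$$\ell(z')=a_i\cdot x+\chi(\pi_iz)+\operatorname{gain}(z,z')$$
whenever $z=(t,x)\in\hat\Omega_i$, $\pi_iz\in T_k$, and $z\approx z'$. By Step 1, this is unambiguous and agrees with the previous values. Its graph is piecewise polyhedral, so the induction continues.

*Step* 3. The function $E=2(F-t\ell)+ct^2$ is constant on equivalence classes. On $\hat\Omega_i$ it is a function of $(t,\zeta)=\pi_iz$, of the form
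$$|\zeta|^2-2t\chi_i(t,\zeta)+(2c_i+c)t^2,$$
with $\chi_i$ conewise linear. Refine the cones $T_k$ so that the $\chi_i$ are linear on them, and take $c$ large. On each $T_k$, the function $E$ is then given by a positive definite quadratic form.

Suppose that $\Phi$ is conewise linear on $Y_{k-1}$, constant on classes, and satisfies $|\Phi|^2=E$. It descends to a fold on $T_k'$, for the Euclidean norm defined by that form. By Lemma 3.2, after composing $\Phi$ with a fold we can extend it to $T_k$. Step 1 then allows us to extend it to $Y_k$ by constancy on classes.

After finitely many steps, $E=|\Phi|^2$ on $\hat\Omega$. Setting $t=1$ gives (b). ∎

## 4. Positive definite models.

We now prove Theorem 2.3. A bilinear term only changes the matrix $A$ of a model, so we take $A=0$ in all four conditions. Write $z=(x,y)$ and, when $H$ is differentiable,
$$s=(\eta,w)=(-\nabla_xH(z),\nabla_yH(z)).$$
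The symbol $\Delta$ denotes the increment from an unprimed point to a primed one. We compare each condition with the following:

$$
H\text{ is differentiable},\quad s\text{ is piecewise affine},\quad\Delta z\cdot\Delta s\ge\lambda|\Delta s|^2\ \text{ for some }\lambda>0.\tag{12}
$$

**(ii)⇒(i)⇒(12).** The first implication is trivial. Under (i), the problem in (2) has a unique saddle point $(u,v)$. It is piecewise affine in $z$, and $s=(-C^*v,Bu)$. Adding the optimality conditions at two points gives
$$\Delta z\cdot\Delta s\ge\Delta u\cdot P\Delta u+\Delta v\cdot Q\Delta v,$$
which implies (12).

**(iii)⇔(12).** Let $J$ be the Jacobian of $s$ on a full-dimensional piece. For $d=(d_x,d_y)$,
$$d\cdot Jd=-d_x\cdot H_{xx}d_x+d_y\cdot H_{yy}d_y.$$
Condition (iii) says that $Jd=0$ whenever this semidefinite form vanishes. Equivalently, $d\cdot Jd\ge\lambda|Jd|^2$ for some $\lambda>0$. Integration along segments and Jensen's inequality give (12). The converse follows by taking two points in one piece.

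**(iv)⇔(12).** The graph of $\partial(\mathcal M_\lambda L_0)$ is

$$
\{(x+\lambda\eta,w;\ \eta,y+\lambda w)\mid(\eta,y)\in\partial L_0(x,w)\}.\tag{13}
$$

Together with (3) and monotonicity of $\partial L_0$, this shows that (iv) implies (12).

Conversely, assume (12), and let $0<\mu\le\lambda$. The PLQ function $L-\frac\mu2|w|^2$ has a monotone subdifferential, so it is convex [11, 12.17]. For the same reason, its conjugate minus $\frac\mu2|\eta|^2$ is convex. The conjugate $L^\mu$ of the latter function satisfies $L=\mathcal M_\mu L^\mu$. This gives (iv).

**(12)⇒(ii).** Put $\mu=\lambda/2$ and $L_1=L^\mu$. By (13), the graph of $\partial L_1$ consists of the points $(x_1,w;\eta,y_1)$, where
$$x_1=x-\mu\eta,\qquad y_1=y-\mu w.$$
Also, $L_1=\mathcal M_\mu L^\lambda$ up to a constant.

*Step* 1: *$L_1$ is representable.* We verify (c), using the notation of section 3 for $f=L_1$. The domain is of the form $\mathbb R^n\times W$. On it, $\eta=\nabla_xL_1$ is piecewise affine, and hence Lipschitz.

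If $L_1$ is affine on a segment, the endpoints have a common subgradient. They therefore have the same $\eta$ and, by (6), the same $w$. It follows, by a limit at level $0$, that $w$ and the extension of $\eta$ are constant along all chains. For fixed $(t,w)$, the convex function $F(t,\cdot,w)$ has gradient $\eta(t,\cdot,w)$. So it is affine on the segment between the ends of any chain, and that segment splits into at most $m$ links.

Closed chains at positive levels have gain zero. Consider a link between $r,r'\in\Omega_i^\infty$. Put $d=r'-r=(d_x,0)$ and $r_\gamma=r+\gamma d$. For $X\in\Omega$,

$$
\frac{L_1(X+\tau r')-L_1(X+\tau r)}{\tau}=\int_0^1\eta(X+\tau r_\gamma)\cdot d_x\,d\gamma.\tag{14}
$$

If $X\in\Omega_i$, the integrand equals $a_i\cdot d$. By Lipschitz continuity, it is bounded independently of $\tau$ for every fixed $X$.

For all but finitely many $\gamma$, every cone $\Omega_j^\infty$ that contains $r_\gamma$ contains a subsegment of $[r,r']$ around it. Then $R_jd=0$, and the integrand tends to $a_j\cdot d$ for $X\in\Omega\cap(\Omega_j+\mathbb Rr_\gamma)$. By (P), its limit is $a_i\cdot d$ for every $X$.

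Thus (14) tends to the gain of the link. With one fixed $X$, the left sides of (14) sum to zero around a closed chain. This proves (c).

*Step* 2: *a separating kernel.* Take $\ell$ and $\phi$ for $L_1$ from Lemma 3.4, and regard them as piecewise affine functions of $z\in\mathbb R^{2n}$. Put
$$\ell^\circ=\eta\cdot x_1+y_1\cdot w-L_1(x_1,w)-\tfrac12|\phi|^2.$$
With primes denoting values at $z'$, inequality (7) becomes

$$
\eta\cdot x_1'-\ell'\le\ell^\circ+\phi\cdot\phi'-y_1\cdot w',\qquad\text{with equality if }z=z'.\tag{15}
$$

Hence $\ell^\circ$ is the support function of the polyhedral set $\operatorname{cl}\operatorname{conv}\{(x_1',w',\phi',\ell')\}$, evaluated at $(\eta,y_1,-\phi,-1)$. In particular, it is piecewise affine.

Extend all these mappings conewise linearly to $Z=(t,z)\in\mathbb R_+\times\mathbb R^{2n}$. Let $\sigma(Z)=(t,\eta,w)$, and let $\Sigma$ be the range of $\sigma$. Adding two instances of (7) gives
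$$|\Delta\phi|^2\le\Delta x_1\cdot\Delta\eta+\Delta y_1\cdot\Delta w$$
at level $1$, and thus at every level. So $\phi$ is a conewise linear function of $\sigma\in\Sigma$. We can therefore define
$$k_-(\sigma,Z')=\eta\cdot x_1'-t\ell',\qquad k_+(Z,\sigma')=t'\ell^\circ+\phi\cdot\phi'-y_1\cdot w'.$$
By (15), $k_-(\sigma(Z),Z')\le k_+(Z,\sigma(Z'))$, with equality if $Z=Z'$. We insert between them a kernel that depends only on $\sigma$ and $\sigma'$.

Cover the half-space by finitely many finitely generated cones on which all the mappings are linear. Call a cone *basic* if it is spanned by generators of one of these cones whose $\sigma$-images are linearly independent. The images of basic cones cover $\Sigma$.

Choose a simplicial fan covering $\mathbb R^{1+2n}$ in which each such image is a union of cones. Let $\sigma_i$ generate its rays. Let $\Lambda(\sigma)$ be the vector of nonnegative coordinates of $\sigma$ in the fan, so that $\sigma=\sum\Lambda_i(\sigma)\sigma_i$. For $\sigma_i,\sigma_j\in\Sigma$, choose a real number $k_{ij}$ with
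$$\sup_{\sigma(Z')=\sigma_j}k_-(\sigma_i,Z')\le k_{ij}\le\inf_{\sigma(Z)=\sigma_i}k_+(Z,\sigma_j).$$
Let the other $k_{ij}$ be zero, and put $k(\sigma,\sigma')=\sum k_{ij}\Lambda_i(\sigma)\Lambda_j(\sigma')$. We claim that

$$
k_-(\sigma(Z),Z')\le k(\sigma(Z),\sigma(Z'))\le k_+(Z,\sigma(Z')).\tag{16}
$$

Fix $\sigma'\in\Sigma$. The function $k_+(\cdot,\sigma')$ is bounded below on each fiber of $\sigma$. By linear programming, $Z$ can be replaced by a point of a basic cone without changing $\sigma(Z)$ or increasing $k_+$. Such a point has the form $\sum\Lambda_i(\sigma(Z))Z_i$, with $Z_i$ in that cone and $\sigma(Z_i)=\sigma_i$. Also, $k_+(Z,\cdot)$ is linear on the smallest cone of the fan that contains $\sigma'$. Expanding bilinearly gives the right inequality in (16). The left one is symmetric.

At level $1$, the inequalities (16) and the equality on the diagonal give

$$
\begin{aligned}
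k(\sigma,\sigma')-k(\sigma,\sigma)&\le\phi\cdot\Delta\phi-y_1\cdot\Delta w,\\
k(\sigma',\sigma)-k(\sigma,\sigma)&\ge x_1\cdot\Delta\eta.
\end{aligned}\tag{17}
$$

*Step* 3: *the model.* For small $\epsilon>0$, the function $|\sigma|^2-\epsilon^2|\Lambda(\sigma)|^2$ is a positive definite quadratic form on each cone of the fan. Applying Lemma 3.2 to these cones one at a time, each with its own norm, we write it as $|\psi_0(\sigma)|^2$ with $\psi_0$ conewise linear.

Then $\psi=(\epsilon\Lambda,\psi_0)$ is a fold on $\mathbb R^{1+2n}$, so $\psi(\sigma)\cdot\psi(\sigma')\ge\sigma\cdot\sigma'$. At level $1$, this gives

$$
\psi\cdot\Delta\psi\ge\eta\cdot\Delta\eta+w\cdot\Delta w.\tag{18}
$$

Define piecewise affine functions of $z$ by
$$u=(\phi,\sqrt{\mu/2}\,\psi),\qquad v=\sqrt{\mu/2}\,\psi.$$
Let $U$ and $V$ be the closed convex hulls of their ranges. These sets are polyhedral. The quantities $\psi$, $\Lambda$, $\eta$, and $w$ are linear functions of $u$, and also of $v$. So there are matrices $B,C,D$ with
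$$Bu=w,\qquad C^*v=-\eta,\qquad v\cdot Du'=k(\sigma,\sigma')+\tfrac\mu2\psi\cdot\psi'-\mu\,w\cdot w'.$$

Substitute $y=y_1+\mu w$ and $x=x_1+\mu\eta$. By (17) and (18),

$$
\begin{aligned}
(B^*y+D^*v-u)\cdot\Delta u&=y_1\cdot\Delta w-\phi\cdot\Delta\phi+k(\sigma,\sigma')-k(\sigma,\sigma)\le0,\\
(Cx+Du+v)\cdot\Delta v&=-x_1\cdot\Delta\eta+k(\sigma',\sigma)-k(\sigma,\sigma)\\
&\qquad+\mu(\psi\cdot\Delta\psi-\eta\cdot\Delta\eta-w\cdot\Delta w)\ge0.
\end{aligned}
$$

These inequalities extend to all $u'\in U$ and $v'\in V$. They say that $(u(z),v(z))$ is the saddle point in (2) for $P=I$, $Q=I$, $p=0$, $q=0$. The Hamiltonian of this model has gradient $(C^*v,Bu)=\nabla H(z)$, so it differs from $H$ by a constant.

Appending a fixed coordinate to $U$ lowers the Hamiltonian by half its square, and appending one to $V$ raises it by the same amount. This removes the constant and completes the proof of Theorem 2.3. ∎

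## 5. Folding tools.

Part (a) below uses the dihedral folding of Ben-Tal and Nemirovski [2]. Part (b) is a version of Brehm's theorem [3] in which the target dimension may increase.

LEMMA 5.1 (elementary folds).

(a) *There are folds on $\mathbb R^M$ that map the unit sphere to sets of arbitrarily small diameter.*

(b) *If $\psi:Y\to\mathbb R^M$ is a nonexpansive fold on a piecewise polyhedral cone $Y\subset\mathbb R^N$, then $x\mapsto(0,\psi(x))\in\mathbb R^N\times\mathbb R^M$ extends to a fold on $\mathbb R^N$.*

*Proof.* (a) For $M=1$, use the absolute value. Otherwise, note that a dihedral group folds the plane onto the sector $0\le\arg\le\pi/k$. Apply this fold to the coordinate pairs $(1,2),\dots,(1,M)$ in turn. The image of a unit vector has nonnegative first coordinate, and its other coordinates are at most $\sin(\pi/k)$.

(b) Let $G$ be the convex hull of the graph of $\psi$, a polyhedral cone. Set
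$$\Pi(x)=2\operatorname{proj}_G(x,0)-(x,0).$$
Moreau's decomposition shows that $\Pi$ is a fold. For $x,x'\in Y$ we have $x\cdot x'\le\psi(x)\cdot\psi(x')$. So $\frac12(x,-\psi(x))$ is polar to $G$, and it is orthogonal to $\frac12(x,\psi(x))\in G$. The latter point is therefore the projection of $(x,0)$, and $\Pi(x)=(0,\psi(x))$. ∎

*Proof* (Lemma 3.1). For a fold $\Pi$ on $\mathbb R^N$, put
$$\delta_\Pi(x,x')=|x-x'|^2-|\Pi(x)-\Pi(x')|^2=2\big(\Pi(x)\cdot\Pi(x')-x\cdot x'\big).$$
This is nonnegative and positively homogeneous in each argument. It does not decrease when $\Pi$ is followed by another fold on the whole target space.

The linear program of maximizing $\beta(\cdot,z')$ over a fiber of $\pi$ in $K$ is bounded. It has a solution in a cone spanned by generators of $K$ with linearly independent images. The same holds in the second argument. Passing to these finitely many subcones, we may assume that $K,K'\subset\mathbb R^N$ and that $\pi,\pi'$ are the identity.

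We must arrange that $\delta_\Pi\ge\beta$ on each $K\times K'$. We use induction on $N$, the case $N=0$ being trivial. Choose $\epsilon\in(0,1)$ with $\tilde\theta=\theta/(1-\epsilon)<1$, and put $\tilde\beta=\beta/(1-\epsilon)$.

*Step* 1: *local folds.* Fix a unit vector $a$. We find a fold $\Pi_a$ such that $\delta_{\Pi_a}\ge\tilde\beta$ for all systems and all pairs of unit vectors near $a$. Only systems with $a\in K\cap K'$ and $\tilde\beta(a,a)=0$ need attention.

For such a system, let $T,T'$ be the intersections of $a^\perp$ with the tangent cones to $K,K'$ at $a$. Choose $\rho>0$ so that $a+u\in K$ and $a+u'\in K'$ whenever $u\in T$ and $u'\in T'$ have norm at most $\rho$. The hypothesis implies that $\tilde\beta(u,a)\le0$ on $T$ and $\tilde\beta(a,u')\le0$ on $T'$. Using orthonormal coordinates in $a^\perp$, define
$$\beta_a(u,u')=\tilde\beta(u,u')+\rho^{-1}\|u'\|_1\tilde\beta(u,a)+\rho^{-1}\|u\|_1\tilde\beta(a,u').$$
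It is bilinear when each argument is restricted to an orthant.

If $u\in T$, $u'\in T'$, and $|u|=|u'|=\rho$, then
$$\beta_a(u,u')\le\tilde\beta(a+u,a+u')\le2\tilde\theta(|u||u'|-u\cdot u').$$
The outer expressions are homogeneous in each argument. Hence $\beta_a(u,u')\le\tilde\theta|u-u'|^2$ throughout $T\times T'$.

Induction gives one fold $\Pi'$ on $a^\perp$ with $\delta_{\Pi'}\ge\beta_a$ for all these systems. Put
$$\Pi_a(x)=\big(a\cdot x,\ \Pi'(x-(a\cdot x)a)\big).$$
If $u\in T$, $u'\in T'$, and $\|u\|_1,\|u'\|_1\le\rho$, then
$$\delta_{\Pi_a}(a+u,a+u')=\delta_{\Pi'}(u,u')\ge\beta_a(u,u')\ge\tilde\beta(a+u,a+u').$$
Homogeneity gives the assertion.

*Step* 2: *patching.* By compactness, there is $\rho_0>0$ such that every subset of the unit sphere of diameter at most $\rho_0$ is served by one of the folds $\Pi_a$.

Fix an integer $M>N/\epsilon$. Choose finite families $\mathcal N_1,\dots,\mathcal N_M$ of unit vectors with two properties:

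- In each family, the hyperplanes $\nu^\perp$ strictly separate any two unit vectors at distance at least $\rho_0$.
- Any $N$ members of the combined family are linearly independent.

Sufficiently dense generic families have these properties. By compactness, there is $\eta>0$ such that every unit vector $x$ satisfies $|\nu\cdot x|<2\eta$ for at most $N-1$ members $\nu$.

For fixed $k$ and each choice of signs, consider the polyhedral cone
$$\{x\mid\pm\nu\cdot x\ge\eta\|x\|_\infty\ \text{ for all }\nu\in\mathcal N_k\}.$$
Different cones meet only at the origin, and each is served by one fold $\Pi_a$. Place these folds in a common target space and follow them by a fold from Lemma 5.1(a). If the diameter there is small enough, we obtain a nonexpansive fold on the union of the cones. Extend it by Lemma 5.1(b) to a fold $\Pi_k$ on $\mathbb R^N$.

Let $\Pi=M^{-1/2}(\Pi_1,\dots,\Pi_M)$. This is a fold, and $\delta_\Pi$ is the average of the $\delta_{\Pi_k}$. Unit vectors $x\in K$ and $x'\in K'$ with $|x-x'|\le\eta$ lie in a common cone for all but at most $N-1$ values of $k$. For such pairs,
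$$\delta_\Pi\ge(1-\epsilon)\max\{\tilde\beta,0\}\ge\beta.$$

Finally, follow $\Pi$ by a fold from Lemma 5.1(a) for which the squared diameter is at most $(1-\theta)\eta^2$. The remaining pairs of unit vectors then satisfy $\delta_\Pi\ge\theta|x-x'|^2\ge\beta$. Homogeneity completes the proof. ∎

*Proof* (Lemma 3.2). Let $c\ge1$ be a Lipschitz constant of $\psi$. On each pair of its pieces,
$$\beta(x,x')=|\psi(x)-\psi(x')|^2-|x-x'|^2=2\big(x\cdot x'-\psi(x)\cdot\psi(x')\big)$$
is bilinear and is at most $(1-c^{-2})|\psi(x)-\psi(x')|^2$. Lemma 3.1 gives a fold $\Pi$ for which $\Pi\circ\psi$ is nonexpansive. Apply Lemma 5.1(b), and include the zero coordinates in $\Pi$. ∎

*Proof* (Lemma 3.3). Using generators of $K$, we may assume that $K$ is an orthant. If the conclusion fails, there are $z_k\in K$ and $c_k\to\infty$ with
$$h(z_k)+c_k\kappa(z_k)^2<0.$$
Choose such a sequence with a common support that is as small as possible. Normalize it and pass to a limit $z\ne0$. Then $\kappa(z)=0$ and $h(z)=0$.

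Put $z_k'=z_k-\gamma_kz$, where $\gamma_k\ge0$ is the largest number for which $z_k'\in K$. We have $\kappa(z_k')=\kappa(z_k)$ and
$$h(z_k)=h(z_k')+\gamma_k\nabla h(z)\cdot z_k'\ge h(z_k').$$
So $z_k'$ is another violating sequence. Along a subsequence it has a smaller common support, which is a contradiction. ∎

## REFERENCES

[1] A. Y. Aravkin, J. V. Burke, and G. Pillonetto, *Sparse/robust estimation and Kalman smoothing with nonsmooth log-concave densities: Modeling, computation, and theory*, J. Mach. Learn. Res., 14 (2013), pp. 2689–2728.

[2] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26 (2001), pp. 193–205.

[3] U. Brehm, *Extensions of distance reducing mappings to piecewise congruent mappings on $\mathbb R^m$*, J. Geom., 16 (1981), pp. 187–193.

[4] Y. Cui, T.-H. Chang, M. Hong, and J.-S. Pang, *A study of piecewise linear-quadratic programs*, J. Optim. Theory Appl., 186 (2020), pp. 523–553.

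[5] R. Goebel, *Convex optimal control problems with smooth Hamiltonians*, SIAM J. Control Optim., 43 (2005), pp. 1787–1811.

[6] A. B. Hempel, P. J. Goulart, and J. Lygeros, *Every continuous piecewise affine function can be obtained by solving a parametric linear program*, in Proceedings of the European Control Conference, 2013.

[7] B. Minemyer, *Isometric embeddings of polyhedra into Euclidean space*, J. Topol. Anal., 7 (2015), pp. 677–692.

[8] N. A. Nguyen, S. Olaru, P. Rodriguez-Ayerbe, M. Hovd, and I. Necoara, *Constructive solution of inverse parametric linear/quadratic programming problems*, J. Optim. Theory Appl., 172 (2017), pp. 623–648.

[9] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[10] R. T. Rockafellar, *Linear-quadratic programming and optimal control*, SIAM J. Control Optim., 25 (1987), pp. 781–814.

[11] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

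[12] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci., 43 (1991), pp. 441–466.
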